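# Safety from Few Trials: Sharp Intervention Rates for Risk-Aware Filters with an Exact Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many trial runs of an unknown controller a safety filter needs in order to enforce a finite-time risk bound while leaving alone the controllers that already meet it. The system is a known stochastic differential equation. We assume an exact barrier, that is, a classical solution of the minimum-risk Hamilton–Jacobi–Bellman equation together with its optimal feedback. Our filters put a random budget on the integrated generator used by risk-aware control barrier functions. Given $N$ independent trials, they enforce the bound for every controller, and they intervene on one that already meets it with probability at most $(1+o(1))/(e\sqrt{N\ln N})$. This holds uniformly in the risk level, the horizon and the dimension. Given $8\varepsilon^{-2}\ln(1/\delta)$ trials, with confidence $1-2\delta$ they intervene with probability at most $\varepsilon$ and certify a filtered risk no larger than the controller's own true risk. For every such system and every target strictly between the least and greatest attainable risks, we prove lower bounds of the same orders for all filters. The constants $1/e$ and $8$ become sharp as the target tends to zero and the greatest attainable risk tends to one.

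## I. Introduction

A risk bound is useful to the extent that it resembles the risk. Control barrier functions (CBFs) [2] let a designer wrap a safety filter around an arbitrary nominal controller. In a stochastic system, however, any slack in the filter's risk bound is paid for with unnecessary interventions.

Classical bounds rest on supermartingales [3]–[5]. Black et al. [1] exhibited a controller with a certified risk of $0.505$ that never failed in 100,000 trials, and asked for a framework that closes the gap between theory and observation. Their risk-aware CBF (RA-CBF) limits the time integral of the generator of the barrier. It narrows the gap without closing it: a predicted risk of $10^{-2}$ was measured at $10^{-4}$. Sharper concentration inequalities have since been applied [6], and time-dependent certificates are now known to be complete for a given uniformly elliptic closed loop [7].

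A second source of slack survives even a perfect barrier. Risk is an average over runs, whereas a filter sees one run of a controller that it does not know. Heck et al. [8] showed that, in general, no shield for a Markov decision process can both enforce a risk bound and leave every policy that meets it unchanged. They construct safe shields from logs and note that large logs may be needed. Testing the controller instead is expensive, since certifying a risk $\rho_d$ takes on the order of $1/\rho_d$ trials [9]. Applied to failure indicators, conformal risk control [10] has an additive slack of order $1/N$. The closest statistical work that we know of [11] calibrates a switch to a fallback policy for one-shot decisions, with excess risk $O(\log N/N)$ in general and exact control when the fallback is perfectly safe.

We show that the integrator of [1] removes the dependence on $\rho_d$, and we determine the cost that remains. For a known system with an exact barrier, and independent trials of the unfiltered controller, our contributions are the following.

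- From $8\varepsilon^{-2}\ln(1/\delta)$ trials we compute a filter and a number $\hat\rho$. With confidence $1-2\delta$, the filter intervenes with probability at most $\varepsilon$, and
$$\text{filtered risk}\le\hat\rho\le\min\{\text{nominal risk},\ 2\times\text{filtered risk}\}$$
(Theorem 1).
- We enforce any target above the minimum risk for every controller, with no confidence parameter. A controller that meets the target is disturbed with probability at most $(1+o(1))/(e\sqrt{N\ln N})$, which is below the usual statistical rate $N^{-1/2}$ (Theorem 2).
- We prove that both orders are optimal among all filters, on each system for which some controller exceeds the target. If that controller has risk $\rho_\infty$, the lower-bound constants are $\chi/e$ and $8\chi^2$, with $\chi>0$ and $\chi\ge\rho_\infty-2\rho_d$ (Theorem 3).

The safety guarantees need only a valid barrier. Exactness is used to compare with the true nominal risk and to prove the lower bounds.

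Several ingredients are borrowed. Lemma 1 is Dynkin's formula in the form of the performance-difference identity [12]. Its discrete increments drive the shields of [8], [13], and estimating a probability through a compensator appears in [14]. Random thresholds are standard in online algorithms [15]. Our product statistics follow [16], [17], and the two-point arguments follow [18], [19].

## II. Preliminaries and Problem Formulation

We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$, and set $\inf\emptyset=\infty$. The uniform law on $[a,b]$ is denoted $U[a,b]$.

### A. Preliminaries

Consider the system
$$dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\sigma(x_t)\,dw_t, \tag{1}$$
where $f,g,\sigma$ are Lipschitz and $w$ is a standard Wiener process. An input is *admissible* if it takes values in a compact set $\mathcal U$ and is progressively measurable for a filtration in which $w$ is a Wiener process. Fix an open safe set $S\subset\mathbb R^n$, an initial state $x_0\in S$ and a horizon $T$. With $\tau$ the first exit time from $S$, the *risk* of an input is $\rho=P(\tau\le T)$. For $V\in C^{1,2}([0,T)\times S)$, let
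$$\Gamma_V(t,x,u)=\partial_tV+\nabla V^{\top}(f+gu)+\tfrac12\operatorname{Tr}\big(\sigma^{\top}\nabla^2V\sigma\big).$$

**Definition 1.** A bounded, nonnegative $V\in C^{1,2}([0,T)\times S)$ is a **risk barrier** if the following hold.

1. For every admissible input, $\liminf_{t\uparrow\tau\wedge T}V(t,x_t)\ge\mathbf 1\{\tau\le T\}$ almost surely.
2. There is a backup feedback $k_b(t,x)\in\mathcal U$ with $\Gamma_V(t,x,k_b(t,x))\le0$, by which any admissible input can be continued admissibly from any stopping time.

The barrier is **exact** if, in addition, $\Gamma_V\ge0$ on $[0,T)\times S\times\mathcal U$ and, in item 1, $V(t,x_t)$ converges to $\mathbf 1\{\tau\le T\}$.

Write $V_0=V(0,x_0)$. Following [1], we integrate the generator, although we keep only its positive part:
$$I(t)=\int_0^{t\wedge\tau}\Gamma_V(r,x_r,u_r)^+\,dr. \tag{2}$$
This quantity can be computed online from the state and the input.

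**Lemma 1.** *Every admissible input satisfies $\rho\le V_0+\mathbb E I(T)$. If $V$ is exact, then equality holds, and $V_0$ is the minimum risk.*

*Proof.* Exhaust $S$ by increasing bounded open sets whose closures lie in $S$. Let $\tau_j$ be the smaller of $T-1/j$ and the exit time from the $j$th set. Then $\tau_j<\tau\wedge T$ and $\tau_j\uparrow\tau\wedge T$. By Itô's formula,
$$\mathbb EV(\tau_j,x_{\tau_j})=V_0+\mathbb E\int_0^{\tau_j}\Gamma_V\,dr .$$
Fatou's lemma gives the inequality. For exact $V$, bounded and monotone convergence give equality, and the backup attains $I(T)=0$. ∎

**Remark 1.** Let $B\geq0$ be twice continuously differentiable, and let $S=\{B<1\}$. If a well-posed feedback achieves $\Gamma_B\le\beta$ with $\beta\ge0$, as in [5], then $B+\beta(T-t)$ is a risk barrier. If also $\|\sigma^\top\nabla B\|\le\eta$, as in [1], then so is
$$\exp\{\lambda(B-1)+(\lambda\beta+\lambda^2\eta^2/2)(T-t)\},\qquad\lambda>0 .$$
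An exact barrier is a classical solution of $\min_u\Gamma_V=0$. See [20, Ch. VI] for this equation under nondegenerate noise, and Section IV for an example. In continuous time we take its existence as a hypothesis. Remark 2 gives a sampled-data setting in which existence is automatic.

### B. Problem Formulation

A *controller* $\pi$ is a causal rule, possibly history-dependent and randomized, that generates an admissible input. Its risk is $\rho(\pi)$. A *trial* is the state and input record of one independent, unfiltered run of $\pi$ from $x_0$, for instance in simulation.

The *demand* $D$ of $\pi$ is the value of $I(T)$ on such a run. Put $\bar\rho(\pi)=V_0+\mathbb ED$. Fix a target $\rho_d>V_0$, let $\Delta=\rho_d-V_0$, and call $\pi$ **compliant** if $\mathbb ED\le\Delta$. For an exact barrier $\bar\rho(\pi)=\rho(\pi)$, so compliance means precisely that $\rho(\pi)\le\rho_d$.

A *filter* $F$ passes the nominal input until an intervention time $s\in[0,\tau\wedge T)\cup\{\infty\}$, and applies admissible inputs of its own choice afterwards. It may use private random numbers. For each value of these, whether $s<t$ must be determined by the record on $[0,t]$. Thus any change of the input counts as an intervention. We write $\rho_F(\pi)$ for the filtered risk and $\iota_F(\pi)=P(s<\infty)$ for the intervention probability.

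Without a filter, few trials say little.

**Example 1.** Let $\rho(\pi_1)\le\rho_d\le1/3$ and $\rho(\pi_2)\ge1/2$. Consider a controller that runs $\pi_2$ with probability $3\rho_d$ and $\pi_1$ otherwise. It violates the target, yet its $N$ trials can be coupled to equal those of $\pi_1$ with probability at least $1-3N\rho_d$. Telling the two apart therefore takes on the order of $1/\rho_d$ trials, even if the model is known.

**Definition 2.** An $N$-trial **design** is a measurable map from $N$ trials to a filter $F$. It may depend on the system, on $V$ and on $\rho_d$, but not on $\pi$.

- The design is **sound** if $\mathbb E\rho_F(\pi)\le\rho_d$ for every $\pi$, where the expectation is over the trials. In other words, the overall failure probability is at most $\rho_d$.
- The design is **$(\varepsilon,\delta)$-accurate** if $P(\rho_F(\pi)>\rho_d)\le\delta$ for every $\pi$, and $P(\iota_F(\pi)>\varepsilon)\le\delta$ for every compliant $\pi$.

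**Problem 1.** Find the least worst-case intervention probability $\mathbb E\iota_F(\pi)$ over compliant controllers that a sound design can achieve. Find also the least number of trials for an $(\varepsilon,\delta)$-accurate design.

## III. Trial-Calibrated Risk-Aware Filters

The RA-CBF keeps its integrator below a fixed level. We make the level random.

**Definition 3.** Let $\Theta\in[0,\infty]$ be independent of the live run. The **budget filter** intervenes at $s=\inf\{t:I(t)>\Theta\}$ and thereafter applies an admissible input with $\Gamma_V\le0$.

That input may be $k_b$. It may also be the solution of the usual quadratic program with the linear constraint $\Gamma_V\le0$, if the resulting loop is well posed.

**Lemma 2.** *The budget filter satisfies*
$$\iota_F(\pi)=P(D>\Theta),\qquad \rho_F(\pi)\le V_0+\mathbb E(D\wedge\Theta), \tag{3}$$
*with equality if $V$ is exact. If $\Theta$ is exponential with mean $\theta$, then*
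$$P(D>\Theta)=m(\theta):=\mathbb E\big[1-e^{-D/\theta}\big],\qquad \mathbb E(D\wedge\Theta)=\theta\,m(\theta). \tag{4}$$

*Proof.* The filtered and unfiltered runs agree until $s$, and $s<\infty$ exactly when $D>\Theta$. In that case $I(s)=\Theta$, and the filtered integrator is constant afterwards. Its final value is therefore $D\wedge\Theta$, and Lemma 1 gives (3). Conditioning on $D$ gives (4). ∎

For an exact barrier and an exponential budget, the lemma reads $\rho_F=V_0+\theta\,\iota_F$. The probability of a rare failure is thus determined by that of an intervention, which need not be rare. Our first theorem turns this identity into a certificate. Given the demands $D_1,\dots,D_N$ of the trials and $\varepsilon\in(0,1)$, put $q=\sqrt{(2-\varepsilon)/(2+\varepsilon)}$ and
$$\Pi(\theta)=\prod_{i=1}^N\frac{1+e^{-D_i/\theta}}2,\qquad \hat\theta=\inf\{\theta>0:\Pi(\theta)\ge q^N\},\qquad \hat\rho=V_0+\varepsilon\hat\theta. \tag{5}$$
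An exponential budget with mean $0$ or $\infty$ is understood to be that constant.

**Theorem 1.** *Let $V$ be a risk barrier, $\delta\in(0,1)$ and $N\ge8\varepsilon^{-2}\ln(1/\delta)$. Let $F$ use an exponential budget with mean $\hat\theta$. For every controller $\pi$, with probability at least $1-2\delta$ over the trials,*
$$\iota_F(\pi)\le\varepsilon\qquad\text{and}\qquad\rho_F(\pi)\le\hat\rho\le\bar\rho(\pi).$$
*If $V$ is exact, then on the same event $\hat\rho\le\min\{\rho(\pi),2\rho_F(\pi)\}$.*

*Proof.* Let $\tilde m(\theta)=2\,\mathbb E\tanh(D/(2\theta))$. The functions $m$ and $\tilde m$ are continuous and nonincreasing on $(0,\infty)$, and $\Pi$ is nondecreasing. Since $2/(1+e^{-y})=1+\tanh(y/2)$,
$$\mathbb E\,\Pi(\theta)=\big(1-m(\theta)/2\big)^N,\qquad \mathbb E\big[\Pi(\theta)^{-1}\big]=\big(1+\tilde m(\theta)/2\big)^N .$$
Define $\theta_1=\inf\{\theta>0:m(\theta)\le\varepsilon\}$ and $\theta_2=\inf\{\theta>0:\tilde m(\theta)\le\varepsilon\}$. Markov's inequality gives
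$$P(\hat\theta<\theta)\le\big((1-\varepsilon/2)/q\big)^N\ \text{ for }\theta<\theta_1,\qquad P(\hat\theta>\theta)\le\big(q(1+\varepsilon/2)\big)^N\ \text{ for }\theta>\theta_2 .$$
Both right-hand sides equal $(1-\varepsilon^2/4)^{N/2}\le\delta$. Taking limits in $\theta$,
$$P(\hat\theta<\theta_1)\le\delta,\qquad P(\hat\theta>\theta_2)\le\delta. \tag{6}$$

If $\hat\theta\ge\theta_1$, Lemma 2 gives $\iota_F\le\varepsilon$ and $\rho_F\le\hat\rho$. For $\hat\theta=0$ this uses $m(0+)=P(D>0)$, and for $\hat\theta=\infty$ it is trivial.

Next, $\tanh(y/2)\le\min\{y/2,\,1-e^{-y}\}$ yields $\tilde m(\theta)\le\min\{\mathbb ED/\theta,\,2m(\theta)\}$. Hence $\theta_2\le\mathbb ED/\varepsilon$, and $\hat\theta\le\theta_2$ implies $\hat\rho\le\bar\rho(\pi)$.

Finally, let $V$ be exact, so that $\bar\rho(\pi)=\rho(\pi)$ and $\theta_2<\infty$. If $0<\hat\theta\le\theta_2$, then $2m(\hat\theta)\ge\tilde m(\hat\theta)\ge\varepsilon$. Therefore $\rho_F=V_0+\hat\theta m(\hat\theta)\ge\hat\rho/2$. If $\hat\theta=0$, then $\rho_F=\hat\rho$. ∎

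**Corollary 1.** *Under the premises of Theorem 1, use an exponential budget with mean $\theta_d=\Delta/\varepsilon$ if $\hat\rho\le\rho_d$, and budget $0$ otherwise. This design is $(\varepsilon,\delta)$-accurate. If $\delta\le\varepsilon$, it is also sound.*

*Proof.* If $m(\theta_d)\le\varepsilon$, either budget has risk at most $\rho_d$. If $m(\theta_d)>\varepsilon$, then $\theta_d<\theta_1$, so by (6) the positive budget is chosen with probability at most $\delta$. The overall risk is then at most $V_0+\delta\theta_d$, which is at most $\rho_d$ when $\delta\le\varepsilon$. For compliant $\pi$ we have $m(\theta_d)\le\mathbb ED/\theta_d\le\varepsilon$ and $\theta_2\le\theta_d$. By (6), the positive budget is chosen with probability at least $1-\delta$. ∎

A sound design need not detect a small violation of the target. It only has to intervene slightly more often when there is one, and the frequency of a rare alarm is very sensitive to the mean demand. This is the source of the logarithmic gain in our main result.

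**Theorem 2.** *There is a universal sequence*
$$\varepsilon_N=\frac{1+o(1)}{e\sqrt{N\ln N}}$$
*with the following property. For every system with a risk barrier and every $\rho_d>V_0$, some sound $N$-trial design satisfies $\mathbb E\iota_F(\pi)\le\varepsilon_N$ for all compliant $\pi$.*

*Proof.* Measure demands and budgets in units of $\Delta$. By Lemma 2, it suffices to build $\Theta$ from $D_1,\dots,D_N$ so that $\mathbb E(D\wedge\Theta)\le1$ for every law of $D$ on $[0,\infty]$, and $P(D>\Theta)\le\varepsilon_N$ whenever $\mathbb ED\le1$. Probabilities now include the trials. The system plays no further role.

*Step 1: the design.* Fix $\xi\in(0,1/4)$, take $N$ large, and set
$$L=\ln N,\quad a=\sqrt{NL},\quad b=a/\xi,\quad \lambda_0=a/N,\quad \omega=L^{1/3},\quad N_0=\lceil N/L\rceil .$$
Write $y=D\wedge b$ and $y_i=D_i\wedge b$. Define
$$M(\lambda)=\prod_{i=1}^N\big(1+\lambda(y_i-1)\big),\qquad \hat\nu=\frac1{N_0}\sum_{i\le N_0}(y_i\wedge2L)^2,$$
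$$\hat\lambda=\frac{2(1-\xi)\lambda_0}{\max\{1,\hat\nu\}},\qquad X=\frac{2L}{e(1-2\xi)a}\prod_{i>N_0}\big(1+\hat\lambda(y_i-1)\big).$$
All factors are positive for large $N$. Let $\Theta=\min_{0\le j\le3}\Theta_j$, where the $\Theta_j$ are independent given the trials and equal $\infty$ unless *armed* as follows.

- $\Theta_0\sim U[0,b]$ always.
- $\Theta_1=0$ with probability $1\wedge\big(b^{-1}\sum_{j\ge1}j^{-2}M(\lambda_0/j)\big)$.
- $\Theta_2\sim U[L,L+a/\omega]$ if $N^{-1}\sum_i(y_i-L)^+\le\omega^{-2}$.
- $\Theta_3\sim U[0,2L]$ with probability $1\wedge X$.

The last budget determines the constant. The others handle large violations and heavy tails.

*Step 2: interventions.* Let $\mathbb ED\le1$. Each product above has mean at most one; for the product in $X$, condition on the first $N_0$ trials. Hence
$$P(D>\Theta_0)\le\frac\xi a,\qquad P(D>\Theta_1)\le\frac{2\xi}a,\qquad P(D>\Theta_3)\le\frac{\mathbb EX}{2L}\le\frac1{e(1-2\xi)a}.$$
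With $p=\mathbb E(y-L)^+$, we have $P(D>\Theta_2)\le P(\Theta_2\text{ armed})\,\omega p/a$. If $p\le2\omega^{-2}$, this is at most $2/(\omega a)$. Otherwise, since $\operatorname{Var}\big((y-L)^+\big)\le bp$, Chebyshev's inequality gives $P(\Theta_2\text{ armed})\le4b/(Np)$. Then $P(D>\Theta_2)\le4\omega b/(Na)$. Both bounds are $o(1/a)$. Uniformly in the law of $D$, therefore,
$$a\,P(D>\Theta)\le\frac1{e(1-2\xi)}+3\xi+o(1). \tag{7}$$

*Step 3: reduction of soundness.* For an arbitrary law, let
$$v=\mathbb Ey^2,\qquad d=\mathbb Ey-1,\qquad h=d-\frac v{2b}.$$
Then $\mathbb E(D\wedge\Theta_0)=1+h$. For $j=1,2,3$ we have $\mathbb E(D\wedge\Theta)\le1+h-G_j$, where
$$G_j=\int_0^b(1-\ell/b)\,P(D>\ell)\,P(\Theta_j\le\ell)\,d\ell .$$
Suppose that for infinitely many $N$ some law, depending on $N$, has $\mathbb E(D\wedge\Theta)>1$. Along this sequence,
$$h>\max\{G_1,G_2,G_3\}\ge0. \tag{8}$$
In particular $v\ge1$ and $0<d\le\sqrt v$. After passing to a subsequence, either $v+ah\to\infty$ or $v+ah$ is bounded. We rule out both cases.

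*Step 4: the case $v+ah\to\infty$.* For an integer $j\ge\sqrt v$, put $Y=M(\lambda_0/j)/(bj^2)$ and $z=ad/j$. Since $\lambda_0d/j\le1$ and $N\lambda_0^2=L$,
$$\mathbb EY\ge\frac{e^{z/2}}{bj^2},\qquad \frac{\mathbb EY^2}{(\mathbb EY)^2}\le R:=e^{Lv/j^2}.$$
By the Cauchy–Schwarz inequality,
$$P(\Theta_1=0)\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}\ge\Big(\frac1{\mathbb EY}+R\Big)^{-1}.$$
As $G_1=(1+h)P(\Theta_1=0)$, we obtain $G_1\ge h$, contrary to (8), provided that
$$R\le1+\frac1{2h}\qquad\text{and}\qquad e^{z/2}\ge2hbj^2. \tag{9}$$

If $h\le N^{-1/4}$, take $j=\lceil\sqrt{8v}\rceil\le4\sqrt v$. Then $R\le N^{1/8}\le1/(2h)$ for large $N$. Also $z\ge(ah+\xi v/2)/(4\sqrt v)$, which gives $\sqrt v\le8z/\xi$ and $ah\le32z^2/\xi$. Thus $z\to\infty$ and $2hbj^2=O(z^4)$, so (9) holds eventually.

If $h>N^{-1/4}$, take $j=\lceil2\sqrt{Lv(1+h)}\rceil\le3\sqrt{Lv(1+h)}$. Then $R\le e^{1/(4+4h)}\le1+1/(2h)$. Since $d^2\ge2hv/b$,
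$$z^2\ge\frac{2\xi ah}{9L(1+h)}\ge\frac{\xi N^{1/4}}{9\sqrt L}.$$
Meanwhile $2hbj^2$ is bounded by a polynomial in $N$, because $h\le b$ and $v\le b^2$. Again (9) holds eventually.

*Step 5: the case of bounded $v+ah$.* Now $ad=ah+\xi v/2$ is bounded, and $\mathbb Ey\to1$. Let $\nu=\mathbb E(y\wedge2L)^2\le v$.

We first show that values of $y$ between $2L$ and $a/\omega$ contribute little variance. Since $p\le v/L$, Markov's inequality shows that $\Theta_2$ is armed with probability tending to one. For $2L\le\ell\le a/\omega$, an armed $\Theta_2$ is at most $\ell$ with probability at least $\omega\ell/(2a)$, and $1-\ell/b\ge1/2$. Therefore
$$h>G_2\ge(1-o(1))\frac\omega{8a}\Big(\mathbb E\big(y\wedge\tfrac a\omega\big)^2-\nu\Big).$$
As $ah$ is bounded, $\mathbb E(y\wedge\frac a\omega)^2=\nu+o(1)$. Moreover, $0\le\mathbb Ey-\mathbb E(y\wedge\ell)\le v/\ell$, so both $y\wedge2L$ and $y\wedge\frac a\omega$ have mean $1+o(1)$. It follows that
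$$\nu\ge1-o(1),\qquad \mathbb E\big[(y-1)^2;\,y\le a/\omega\big]\le\nu-1+o(1). \tag{10}$$

Since $\operatorname{Var}\hat\nu\le4L^2v/N_0$, we have $|\hat\nu-\nu|\le N^{-1/4}$ with probability tending to one. Condition on the first $N_0$ trials within this event. The estimates below are uniform over it, and
$$\hat\lambda=(1+o(1))\,2(1-\xi)\lambda_0/\nu .$$

We next show that truncating $X$ at one loses little of its mean. Let $\zeta=\hat\lambda(y-1)$, so that $N\mathbb E\zeta^2=O(L)$. Let $Q$ have density $X/\mathbb EX$. Under $Q$ the remaining trials are independent, each with density $(1+\zeta)/(1+\hat\lambda d)$ relative to its original law. Put
$$\Sigma=\sum_{i>N_0}\ln(1+\zeta_i),\qquad\psi(\zeta)=(1+\zeta)\ln(1+\zeta)-\zeta\ge0 .$$
Because $\zeta\ge-\hat\lambda$, we have $\psi(\zeta)\le\zeta^2/(2-2\hat\lambda)$. On $\{y>a/\omega\}$, $\zeta$ is at least a constant multiple of $L/\omega\to\infty$, so there $\psi(\zeta)=o(\zeta^2)$ uniformly. By (10),
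$$\mathbb E_Q\Sigma\le N\hat\lambda d+N\mathbb E\psi(\zeta)\le(1-\xi)^2\,\frac{4(\nu-1)}{\nu^2}\,\frac L2+o(L)\le(1-\xi)^2\frac L2+o(L).$$
The elementary inequality $(1+\zeta)\ln^2(1+\zeta)\le\zeta^2$ gives $\operatorname{Var}_Q\Sigma=O(L)$. Since $\ln X=\Sigma-L/2+O(\ln L)$, Chebyshev's inequality yields $Q(X\le1)\to1$.

As $N\hat\lambda d$ is bounded and $e^x\ge ex$,
$$(1+\hat\lambda d)^{N-N_0}=(1-o(1))e^{N\hat\lambda d}\ge(1-o(1))\,eN\hat\lambda d .$$
Consequently,
$$\mathbb E(1\wedge X)\ge Q(X\le1)\,\mathbb EX\ge(1-o(1))\,\frac{1-\xi}{1-2\xi}\,\frac{4Ld}\nu .$$
Removing the conditioning costs another factor $1-o(1)$. Finally,
$$G_3\ge\Big(1-\frac{2L}b\Big)P(\Theta_3\text{ armed})\,\frac\nu{4L}\ge(1-o(1))\frac{1-\xi}{1-2\xi}\,d>h$$
for large $N$, contrary to (8).

*Step 6: conclusion.* For each $\xi$, the design is sound once $N$ exceeds a threshold that depends only on $\xi$. Let $\xi\to0$ slowly with $N$ and apply (7). For the finitely many remaining $N$, use budget $0$. ∎

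**Remark 2.** Suppose that $\mathcal U$ is finite and inputs are held constant on a finite time grid, with exits still monitored continuously. Let $Q_j(x,u)$ be the least risk from step $j$ when $u$ is applied first, and let $V_j=\min_uQ_j$. Replace (2) by the sum of $Q_j(x_j,u_j)-V_j(x_j)\ge0$ over the steps begun before exit. Lemma 1 then holds with equality, by telescoping. A filter that switches to the minimizing inputs just before this sum would exceed $\Theta$ satisfies (3). Hence Theorem 1 (except for the bound $\hat\rho\le2\rho_F$), Corollary 1 and Theorem 2 hold with $\bar\rho(\pi)=\rho(\pi)$. This requires neither a smooth value function nor nondegenerate noise.

We now turn to lower bounds for arbitrary filters, in continuous time and with $V$ exact. Fix a controller $\pi_\infty$ with demand $D_\infty$. For an independent random variable $Z>0$, let $\pi_Z$ follow $\pi_\infty$ until the time $t_Z$ at which its integrator reaches $Z$, and follow the backup afterwards. Its demand is $Z\wedge D_\infty$. When $Z$ is exponential with mean $\mu$, we write $\pi^\mu$.

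**Lemma 3.** *Let $V$ be exact. For every filter $F$ there is a random variable $J\in[0,\infty]$ such that, for all $\mu>0$,*
$$\iota_F(\pi^\mu)\ge\mathbb Ee^{-J/\mu},\qquad \rho_F(\pi^\mu)\ge\rho(\pi^\mu)-\mu\,\mathbb Ee^{-J/\mu}.$$

*Proof.* Run $F$ on $\pi_\infty$. Set $J=I(s)$ if it intervenes, and $J=\infty$ otherwise. Then run $F$ on $\pi_Z$ with the same noise and random numbers, and with $Z$ independent of them. The two nominal records agree before $t_Z$.

If $J<Z$, the first run has $s<t_Z$, so the second has the same intervention time. Its final integrator is then at least $J$. If $J\ge Z$, neither run has an intervention before $t_Z$, and the final integrator of the second is at least $Z\wedge D_\infty$. In both cases it is at least $Z\wedge D_\infty-(Z-J)^+$. The claims follow from Lemma 1 and the identities $P(J<Z)=\mathbb Ee^{-J/\mu}$ and $\mathbb E(Z-J)^+=\mu\,\mathbb Ee^{-J/\mu}$. ∎

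**Theorem 3.** *Let $V$ be exact, and suppose that $V_0<\rho_d<\rho(\pi_\infty)$ for some controller $\pi_\infty$. There is a constant $\chi\in(0,1]$ with $\chi\ge\rho(\pi_\infty)-2\rho_d$ for which the following hold.*

1. *For one fixed compliant controller $\pi$, every sound $N$-trial design satisfies*
$$\mathbb E\iota_F(\pi)\ge\frac{\chi-o(1)}{e\sqrt{N\ln N}}\qquad(N\to\infty).$$
2. *Every $(\varepsilon,\delta)$-accurate design uses*
$$N\ge(8\chi^2-o(1))\,\varepsilon^{-2}\ln(1/\delta)\qquad(\varepsilon,\delta\to0).$$

*Proof.* Let $\phi(\mu)=\rho(\pi^\mu)-V_0=\mathbb E[\mu(1-e^{-D_\infty/\mu})]$. This function increases continuously from $0$ to $\mathbb ED_\infty>\Delta$. Choose $\mu_0$ with $\phi(\mu_0)=\Delta$, so that $\pi=\pi^{\mu_0}$ is compliant. With $Z,Z'$ independent exponentials of mean $\mu_0$, define
$$\chi=\phi'(\mu_0)=\mathbb E\big[1-(1+D_\infty/\mu_0)e^{-D_\infty/\mu_0}\big]=P(Z+Z'\le D_\infty)>0 .$$
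On $\{Z+Z'>D_\infty\}$ the controller $\pi_{Z+Z'}$ coincides with $\pi_\infty$. Its mean demand is at most $2\Delta$. Hence $\rho(\pi_\infty)\le\chi+V_0+2\Delta\le\chi+2\rho_d$.

For small $r>0$ let $\mu_r=\mu_0/(1-r)$. Let $P_r$ denote the law when the trials come from $\pi^{\mu_r}$, and $P_0$ the law when they come from $\pi^{\mu_0}$. These laws differ only through the variables $Z_1,\dots,Z_N$ drawn in the trials, so
$$\Lambda=\frac{dP_r}{dP_0}=\prod_{i=1}^N(1-r)e^{rZ_i/\mu_0}.$$
Apply Lemma 3 to the filter produced by the design, and put $W=\mathbb E[e^{-J/\mu_0}\mid\text{trials}]\in[0,1]$. Jensen's inequality gives $\mathbb E[e^{-J/\mu_r}\mid\text{trials}]\le W^{1-r}$. Therefore
$$\iota_F(\pi^{\mu_0})\ge W,\qquad \rho_F(\pi^{\mu_r})-\rho_d\ge\mu_r\big(c_r-W^{1-r}\big), \tag{11}$$
where $c_r=(\phi(\mu_r)-\phi(\mu_0))/\mu_r=(\chi+o(1))r$ as $r\to0$.

*Claim 1.* Let $L=\ln N$ and $r=1/\sqrt{NL}$. For large $N$ we have $r<1/L$, so $(1-r)L/(L-1)\ge1$. Soundness, (11) and Hölder's inequality give
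$$c_r\le\mathbb E_0[\Lambda W^{1-r}]\le(\mathbb E_0\Lambda^L)^{1/L}\,(\mathbb E_0W)^{1-1/L}.$$
Direct integration gives $\mathbb E_0\Lambda^L=\big((1-r)^L/(1-Lr)\big)^N$, and so
$$\frac1L\ln\mathbb E_0\Lambda^L=\frac{N(L-1)r^2}2+O(NL^2r^3)\longrightarrow\frac12 .$$
Thus $\mathbb E_0W\ge\big((\chi-o(1))e^{-1/2}r\big)^{1+1/(L-1)}$. Since $r^{1/(L-1)}\to e^{-1/2}$, we obtain $\mathbb E_0W\ge(\chi-o(1))r/e$, as required.

*Claim 2.* Fix $\xi>0$ and let $r=(1+\xi)\varepsilon/\chi$. For small $\varepsilon$ we have $\varepsilon^{1-r}<c_r$. By (11), accuracy forces $P_0(W>\varepsilon)\le\delta$ and $P_r(W\le\varepsilon)\le\delta$. Hence
$$2\delta\ge\mathbb E_0(1\wedge\Lambda)=\mathbb E_0\big[\sqrt\Lambda\,e^{-|\ln\Lambda|/2}\big].$$
Put $\alpha=r/(2-r)$. Then $\mathbb E_0\sqrt\Lambda=(1-\alpha^2)^{N/2}$. Under the law with density proportional to $\sqrt\Lambda$, the $Z_i/\mu_0$ are independent exponentials of rate $1-r/2$. Under this law, $\ln\Lambda$ has mean $-2N(\operatorname{artanh}\alpha-\alpha)$ and standard deviation $2\alpha\sqrt N$. Jensen's inequality now gives
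$$\ln\frac1{2\delta}\le-\frac N2\ln(1-\alpha^2)+N(\operatorname{artanh}\alpha-\alpha)+\alpha\sqrt N=(1+O(\alpha))\frac{N\alpha^2}2+\alpha\sqrt N .$$
It follows that $N\alpha^2\ge(2-o(1))\ln(1/\delta)$. Since $\alpha\sim(1+\xi)\varepsilon/(2\chi)$ and $\xi$ is arbitrary, the claim follows. ∎

## IV. Case Study

We evaluate the results in closed form for a single integrator approaching a wall:
$$dx_t=u_t\,dt+\eta\,dw_t,\qquad u_t\in[0,1],\qquad S=(-\infty,1).$$
The Wiener level-crossing probability [1, Lemma 1] gives
$$V(t,x)=1-\operatorname{erf}\Big(\frac{1-x}{\eta\sqrt{2(T-t)}}\Big).$$
This function solves the backward heat equation, so $\Gamma_V=u\,\partial_xV\ge0$, with equality for $k_b=0$. Along a run, $V$ tends to $1$ if $\tau<T$ and to $0$ if $\tau>T$. Girsanov's theorem gives $P(\tau=T)=0$. Hence $V$ is exact, and the filter integrates
$$\dot I=u_t\sqrt{\frac2{\pi\eta^2(T-t)}}\,\exp\Big(-\frac{(1-x_t)^2}{2\eta^2(T-t)}\Big).$$

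Take $x_0=0.5$, $T=1$, $\eta=0.05$ and $\rho_d=10^{-9}$. Then $V_0<10^{-22}$, and the input $u\equiv1$ has risk above $1-10^{-22}$. Thus $\chi\ge1-3\times10^{-9}$, and the asymptotic upper and lower constants agree to a relative error below $10^{-8}$.

For a finite-sample guarantee, take $N=100{,}000$, the number of trials in the robot study of [1]. Corollary 1 applies with $\varepsilon=0.024$ and $\delta=10^{-3}$. Every controller then has overall filtered risk at most $10^{-9}$. Every controller whose own risk is at most $10^{-9}$ runs unmodified with probability at least $0.975$. By Example 1, no test of the unfiltered controller could reliably certify this target even with $10^7$ trials.

## V. Conclusion

Given an exact barrier, a random budget on the integrated generator closes the gap between certified and true risk, at the price of a small intervention probability. The number of trials needed does not depend on how rare failures are. For targets strictly between the least and greatest attainable risks, the best intervention probability of a sound design has order $1/\sqrt{N\ln N}$, with asymptotic constant between $\chi/e$ and $1/e$.

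These results assume a known model and trials distributed like the deployed run. They do not reduce the cost of computing the barrier, and they count interventions without weighing their size. The optimal rate for a quadratic intervention cost, and the effect of measurement noise, remain open here.
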